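# ONLY RIDGE COMPOSES: RIGIDITY OF LAYERWISE LINEARIZATION IN KERNEL SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized Dynamics Pruning (KDP) replaces a block of layers by a product of linear operators, each fitted to one layer in a feature space. This paper asks which regression methods produce operators that can safely be multiplied. We consider every regularized method that fits a layer's increment and ignores the labels and signs of the coordinates, without assuming linearity or continuity. We prove a dichotomy. Either the method agrees with a fixed weighted ridge regression up to second order in the increment, or its error grows exponentially with depth on slowly moving blocks that could be deleted at no cost. The agreement is exact for methods that fit each output separately. Early stopping, Adam, principal component regression, the lasso and layerwise tuning of the ridge penalty all fall on the exponential side. In contrast, the calibration error of fixed ridge regression or norm-constrained least squares is at most twice the path length of the features. Finally, we show that the cosine term in the KDP objective can cause exponential growth with a single Fourier frequency.

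## 1 INTRODUCTION

Adjacent layers of large language models often have similar representations, which suggests replacing several of them by a linear map (Yom Din et al., 2024). The KDP paper (Anonymous) does this in a space of random Fourier features. It fits an operator of the form "identity plus correction" to each layer, and folds $k$ layers into the product $A_k\cdots A_1$. Its error bound contains the factor $\sum_{j<k}B_A^j$, where $B_A$ bounds the operator norms.

That bound uses only the size of the operators. But each operator is fitted on the targets of its predecessor, so their errors are related, and the relation depends on the fitting method. This leads to our question: *Which ways of fitting one layer at a time give operators that can be multiplied without exponential error?*

Single-step theory does not suggest the answer. Gradient flow stopped at time $t$ has risk within a constant factor of ridge regression with penalty $1/t$ (Ali et al., 2019). Recent risk comparisons place gradient descent and principal component regression above ridge (Wu et al., 2025; Kim et al., 2026). Under composition we find the opposite: ridge is essentially the only stable regularized method. Earlier work proves stability for particular estimators or classes of estimators. We know of no earlier converse that identifies the estimator; see Appendix B for related work.

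Our contributions are as follows:

- We classify the regression methods whose layerwise fits do not compound exponentially. The result holds for every sample size and every feature dimension $D\ge2$.
- We prove a sharp error bound for ridge regression and for the estimator analyzed in the KDP paper. It depends on the block only through its path length.
- We obtain exponential growth with actual Fourier features, both for standard training methods and for the exact minimizer of the KDP loss at a fixed kernel.

## 2 PRELIMINARIES & THEORETICAL ANALYSIS

### 2.1 PROBLEM SETUP & REGRESSION METHODS

**Blocks.** Fix a feature map $\varphi$ with values in $\mathbb R^D$ and $n$ calibration inputs. The columns of $X_i\in\mathbb R^{D\times n}$ are their features after $i$ layers of a block, and $\Delta_i=X_i-X_{i-1}$. Let $\mathcal X_R$ be the set of $D\times n$ matrices whose columns have norm less than $R$.

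As in Theorem 1 of the KDP paper, we initially assume only that features are bounded. Thus a *block* is any sequence $X_0,\dots,X_k$ in $\mathcal X_R$. It is *$\eta$-slow* if every $\Delta_i\in\mathcal X_\eta$, and *closed* if $X_k=X_0$. With $\|Z\|_n=n^{-1/2}\|Z\|_F$, its *length* and *folding error* are

$$\ell=\sum_{i=1}^k\|\Delta_i\|_n,\qquad \mathcal E=\|X_k-A_k\cdots A_1X_0\|_n .$$

Deleting the block means taking every $A_i=I$. On a closed block, deletion has no error.

**Regression Methods.** A *regression method* is a map $F:\mathcal X_R\times\mathcal X_\eta\to\mathbb R^{D\times D}$, used through $A_i=I+F(X_{i-1},\Delta_i)$, with two properties.

- **(F1) Symmetry.** $F(PX,Q\Delta)=QF(X,\Delta)P^\top$ for all signed permutation matrices $P,Q$.
- **(F2) Regularization.** For some $\eta_0\in(0,\eta]$, we have $\|F(X,\Delta)\|_{\rm op}\le\frac12$ for all $X\in\mathcal X_R$ and $\Delta\in\mathcal X_{\eta_0}$.

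The first says that the method treats $\Delta$ as an ordinary regression target. The second says that sufficiently small targets give small coefficients. We call $F$ *separable* if row $j$ of $F(X,\Delta)$ depends only on $X$ and row $j$ of $\Delta$.

**Weighted Ridge.** For a positive semidefinite $n\times n$ matrix $W$, put

$$H_W(X)=I+XWX^\top,\qquad F_W(X,\Delta)=\Delta WX^\top H_W(X)^{-1}.$$

The matrix $F_W$ minimizes $\|(\Delta-BX)W^{1/2}\|_F^2+\|B\|_F^2$ over $B$. Ordinary ridge regression is $W=I/(n\lambda)$, and deletion is $W=0$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_j$ for coordinate vectors, $\preceq$ for the semidefinite order, and $C_i=X_iX_i^\top/n$.

### 2.2 CLOSED PATHS ON A SLOW MANIFOLD

The following picture motivates the results. Ridge regression toward the identity is least squares with $D$ extra samples, the columns of $\sqrt{n\lambda}\,I$, which no layer moves. Every fit is an orthogonal projection in the same enlarged sample space, and projections cannot amplify errors.

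A spectral filter such as early stopping can also be written as least squares with extra samples. Those samples depend on the current covariance, so they are reset at every layer. If the covariance is constant, the reset does nothing. If the covariance travels around a loop, the resets can produce a net gain, and repeating the loop multiplies that gain.

### 2.3 THEORETICAL RESULTS

We first give the positive result and then its converse. All proofs are in Appendix C.

**Theorem 1 (Path-Length Bound).** *Fix $\lambda\ge0$ and $B_A\in[1,\infty]$. For any block, let*

$$A_i\in\arg\min_{\|A\|_{\rm op}\le B_A}\ \|X_i-AX_{i-1}\|_n^2+\lambda\|A-I\|_F^2 .$$

*Then $M=A_k\cdots A_1$ satisfies*

$$M(C_0+\lambda I)M^\top\preceq C_k+\lambda I,\qquad \mathcal E\le\ell+\|X_k-X_0\|_n\le2\ell. \tag{1}$$

*The constant $2$ is optimal for $\lambda=0$, $B_A=\infty$. If $\sigma=\lambda+\min_i\lambda_{\min}(C_i)>0$, then all vectors $z_0,\dots,z_k$ satisfy*

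$$|z_k-Mz_0|\le\min\left\{1+\frac{\ell}{\sqrt\sigma},\ \sqrt{\frac{\lambda+R^2}{\sigma}}\right\}\sum_{i=1}^k|z_i-A_iz_{i-1}|. \tag{2}$$

The case $\lambda=0$ covers the empirical risk minimizer analyzed in the KDP paper, whichever kernel it selects. Its calibration error therefore never grows exponentially. Inequality (2) applies to the features of unseen inputs. It replaces the weights $B_A^j$ by a single factor that, for $\lambda>0$, is bounded independently of depth and dimension.

The next theorem is our main result.

**Theorem 2 (Ridge Rigidity).** *Let $D\ge2$, $n\ge1$ and $0<\eta<R<\infty$. Every regression method $F$ satisfies at least one of the following.*

*(a) There is $\gamma>1$ such that, for every nonzero $X_0\in\mathcal X_R$ and all sufficiently large $k$, some closed $\eta$-slow block of $k$ layers starting at $X_0$ has $\mathcal E\ge\gamma^k$.*

*(b) There is a single matrix $W\succeq0$ such that, for all $X\in\mathcal X_{R-\eta}$ and $\Delta\in\mathcal X_\eta$,*

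$$\|F(X,\Delta)-F_W(X,\Delta)\|_F\le\tfrac{\sqrt D}{2}\operatorname{tr}(\Delta W\Delta^\top), \tag{3}$$

$$(I+F(X,\Delta))\,H_W(X)\,(I+F(X,\Delta))^\top\preceq H_W(X+\Delta). \tag{4}$$

*Moreover, $F(X,\Delta)=F_W(X,\Delta)$ whenever $\Delta$ has a zero row. If $F$ is separable, then $F=F_W$ throughout $\mathcal X_{R-\eta}\times\mathcal X_\eta$.*

Conversely, no $F_W$ satisfies (a). Indeed, Theorem 1 applied to $\sqrt n\,X_iW^{1/2}$ with $\lambda=1$ and $B_A=\infty$ gives $MM^\top\preceq H_W(X_k)$. Up to the boundary margin $\eta$, this characterizes weighted ridge regression among separable methods.

Theorem 2 also rules out intermediate growth. In case (b), inequality (4) bounds the products uniformly over all $\eta$-slow blocks in $\mathcal X_{R-\eta}$.

## 3 CONSEQUENCES FOR KERNELIZED DYNAMICS PRUNING

### 3.1 STANDARD TRAINING METHODS

Theorem 2 reduces a question about arbitrarily long products to a one-variable calculation. The methods below use the loss $\frac12\|\Delta-BX\|_n^2$, and iterative methods start from $B=0$.

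**Corollary 1 (Unstable Methods).** *Each of the following satisfies (a).*

1. *A bounded spectral filter $F=n^{-1}\Delta X^\top g(XX^\top/n)$, unless $g(s)=w/(1+ws)$ on $(0,(R-\eta)^2)$ for some $w\ge0$. This includes any fixed positive number of gradient descent steps, gradient flow stopped at a fixed positive time, and principal component regression with eigenvalue threshold in $(0,(R-\eta)^2)$.*
2. *Any fixed positive number of full-batch Adam steps, with denominator offset $\epsilon>0$.*
3. *The minimum-norm lasso solution with penalty $0<\lambda<\eta(R-\eta)$.*
4. *Ridge regression with a data-dependent penalty $\lambda(X,\Delta)\ge\lambda_0>0$ that is invariant under signed permutations, provided it takes two different values on data $(e_1a^\top,e_1r^\top)\in\mathcal X_{R-\eta}\times\mathcal X_\eta$ with $a^\top r\neq0$.*

The phenomenon persists for the features used by KDP,

$$\varphi(h)=m^{-1/2}\big(\cos(\omega_j^\top h+b_j),\ \sin(\omega_j^\top h+b_j)\big)_{j\le m}.$$

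**Corollary 2 (Fourier Features).** *Suppose that $m\ge2$, the frequencies are linearly independent, and $n$ is even. Take $R=m^{-1/2}$ in the conditions of Corollary 1. Then methods 1–3 have exponentially growing error on closed blocks of Fourier features. The largest phase change per layer is bounded by a quantity that tends to zero with $\eta$.*

KDP samples fewer frequencies than the hidden dimension, so its frequencies are almost surely linearly independent.

Training for longer does not remove the worst case.

**Corollary 3 (Early Stopping versus Ridge).** *Fix $D\ge2$ and $n$. There is $c>0$ such that, for every $\ell_0>0$ and all sufficiently large $t$, gradient flow stopped at time $t$ has*

$$\mathcal E\ge\exp(c\,\ell_0\sqrt t)$$

*on some closed block of length at most $\ell_0$. On the same block, ridge regression with $\lambda=1/t$ and fully converged gradient flow both have $\mathcal E\le\ell_0$.*

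### 3.2 THE COSINE LOSS

The KDP paper analyzes squared error but trains with an additional cosine term. For a fixed kernel and a constant weight $w$, its objective for one layer is, up to normalization and an additive constant,

$$\frac1n\sum_{\alpha=1}^n\Big[|Ax_\alpha-y_\alpha|^2+w\big(1-\cos\angle(Ax_\alpha,y_\alpha)\big)\Big], \tag{5}$$

where $x_\alpha,y_\alpha$ are the features before and after the layer. We set the cosine to zero if $Ax_\alpha=0$. This objective couples input and output coordinates, so it needs a separate argument.

**Theorem 3 (Cosine Instability).** *Let $\varphi(h)=(\cos h,\sin h)$ and $n=4$. For every $w>0$ and $\eta>0$ there is $\gamma>1$ with the following property. For all sufficiently large $k$, there is a closed $\eta$-slow block of $k$ layers on which (5) has a unique minimizer at each layer and $\mathcal E\ge\gamma^k$.*

For $w=0$, Theorem 1 shows that the error on these blocks stays bounded.

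## 4 FURTHER ANALYSIS

**Two feature dimensions are necessary.** For $D=n=1$ and $\eta\le1$, take $F(x,\delta)=\delta\tanh x$. Convexity gives $0<1+F(x,\delta)\le\cosh(x+\delta)/\cosh x$. All products are therefore bounded, although $F$ is not ridge even to first order.

**Both axioms are necessary.** Unregularized least squares violates (F2), has bounded error by (1), and does not satisfy (b). The rule $I+F=\exp(\Delta X^\top-X\Delta^\top)$ satisfies (F2), and satisfies (F1) when $P=Q$. Its operators are orthogonal, and it does not satisfy (b) either.

**Randomization does not help.** Suppose that the layers are fitted with independent randomness and that the mean of the fitted correction satisfies (F1) and (F2). By independence and Jensen's inequality, the expected folding error is at least that of the mean method. It grows exponentially on some blocks unless the mean method satisfies (b).

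**Scope.** The lower bounds are worst-case statements at a fixed feature map, and $\gamma$ depends on the method. The blocks in Theorem 2 can start from any nonzero calibration matrix, but they pass through $X=0$. Those in Theorem 3 stay near one full-rank configuration. The KDP implementation uses short blocks, learns the kernel jointly, and initializes from least squares. We do not claim that these mechanisms explain its measured errors.

## 5 CONCLUSION

Whether layerwise linearization errors compound depends on how the operators are fitted. Among regularized methods that treat the increment as an ordinary regression target, avoiding exponential growth forces ridge regression with fixed weights, up to the second-order freedom in (3). A block fitted with squared loss and one shared ridge penalty toward the identity has the guarantees (1) and (2) at every depth.

## REFERENCES

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

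Anonymous. KDP: Simplifying representation dynamics in kernel space. Manuscript under review.

J. Dittmann and A. Uhlmann. Connections and metrics respecting standard purification. arXiv:quant-ph/9806028, 1998.

G. J. Gordon. Stable function approximation in dynamic programming. In *ICML*, 1995.

S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16, 1939.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

V. S. Matveev and M. Troyanov. The Binet–Legendre metric in Finsler geometry. *Geometry & Topology*, 16, 2012.

H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.

A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni. Learning with imperfect models: When multi-step prediction mitigates compounding error. arXiv:2504.01766, 2025.

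Z. I. Szabó. Positive definite Berwald spaces. *Tensor (N.S.)*, 35, 1981.

J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks*, 12, 2001.

J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

A. Yom Din, T. Karidi, L. Choshen, and M. Geva. Jump to conclusions: Short-cutting transformers with linear transformations. In *LREC-COLING*, 2024.

# APPENDIX

## A PRELIMINARIES

We use three standard facts.

**Midpoint Convexity.** A bounded midpoint-convex function on an open ball is convex. If its absolute value is at most $K$ on a ball of radius $2r$, it is $(2K/r)$-Lipschitz on the concentric ball of radius $r$.

**Rademacher's Theorem.** A locally Lipschitz function is differentiable almost everywhere. Its pointwise derivatives are also its distributional derivatives.

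**Invariance under Flows.** Suppose that a smooth vector field annihilates a continuous function in the sense of distributions. Then the function is constant on every integral curve. This follows by straightening the field near each point where it is nonzero.

## B RELATED WORK

**Compounding Error.** Non-expansiveness of least-squares projection is a classical source of stability in iterated regression (Tsitsiklis & Van Roy, 2001). Gordon (1995) proves stability for function approximators that are non-expansive in the maximum norm, and shows how expansion can cause divergence. Somalwar et al. (2025) compare iterated and direct predictors for stationary linear systems. Their Lemma I.1 bounds the spectral radius of the population least-squares operator by one. This is the stationary, unconstrained form of the covariance inequality in (1). Theorem 1 builds on the same projection idea, and Theorem 2 supplies a converse.

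**Comparisons of Regularizers.** Ali et al. (2019), Wu et al. (2025) and Kim et al. (2026) compare methods by the risk of one fit. We compare products of fits along a changing design, so there is no conflict with their results.

**Geometric Tools.** Several ideas in the proof of Theorem 2 are classical. The trace argument goes back to Burnside (see Radjavi & Rosenthal, 2000). The norm defined by a supremum over products follows Rota & Strang (1960). Passing from a parallel family of norms to ellipsoids, and then using holonomy, is familiar from Berwald geometry (Szabó, 1981; Matveev & Troyanov, 2012). The conclusion is analogous to the characterization of Euclidean norms by contractive projections (Kakutani, 1939). Dittmann & Uhlmann (1998) study families of transport rules along paths of positive matrices, which are unitary by construction. Here no transport structure or metric is assumed. We derive both from the absence of exponential growth and then determine them.

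## C PROOF

**Proof of Theorem 1.** Put $\widehat X_i=[\,n^{-1/2}X_i,\ \sqrt\lambda I\,]$, so that $\widehat X_i\widehat X_i^\top=C_i+\lambda I$. Then $A_i\widehat X_{i-1}$ is the Frobenius projection of $\widehat X_i$ onto the closed convex set $\{A\widehat X_{i-1}:\|A\|_{\rm op}\le B_A\}$. This set contains $\widehat X_{i-1}$. Projections are non-expansive, so

$$\|(A_i-I)\widehat X_{i-1}\|_F\le\|\widehat X_i-\widehat X_{i-1}\|_F=\|\Delta_i\|_n. \tag{6}$$

For a unit vector $v$ and $t\in[0,1]$, the matrix $(I-tvv^\top)A_i$ is feasible. Optimality at $t=0$ gives

$$\big\langle v^\top(\widehat X_i-A_i\widehat X_{i-1}),\ v^\top A_i\widehat X_{i-1}\big\rangle\ge0.$$

By Cauchy–Schwarz,

$$|v^\top A_i\widehat X_{i-1}|\le|v^\top\widehat X_i|\quad\text{for all }v. \tag{7}$$

Let $M_i=A_k\cdots A_{i+1}$, with $M_k=I$. Iterating (7) gives $M_i(C_i+\lambda I)M_i^\top\preceq C_k+\lambda I$. Next write

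$$(M_{i-1}-I)\widehat X_{i-1}=(M_i-I)A_i\widehat X_{i-1}+(A_i-I)\widehat X_{i-1}.$$

Apply (7) to each row of $M_i-I$, and apply (6) to the last term. Downward induction gives $\|(M_i-I)\widehat X_i\|_F\le\sum_{j>i}\|\Delta_j\|_n\le\ell$. Taking $i=0$ and using the triangle inequality proves (1).

If $\sigma>0$, these two estimates give $\|M_i\|_{\rm op}^2\le(\lambda+R^2)/\sigma$ and $\|M_i-I\|_F\le\ell/\sqrt\sigma$. Now (2) follows from

$$z_k-Mz_0=\sum_{i=1}^kM_i(z_i-A_iz_{i-1}).$$

*Sharpness.* Take $D=2$, $n=3$, and rows $f,g,g'$ that are orthonormal for $\|\cdot\|_n$. For $0\le i\le K$, let $X_i$ have rows $f$ and $\varepsilon(\cos(\pi i/K)g+\sin(\pi i/K)g')$. Let $X_{K+1}$ have rows $f-g$ and $-\varepsilon g$. Least squares gives

$$A_i=\operatorname{diag}(1,\cos(\pi/K))\quad(i\le K),\qquad A_{K+1}=I+\varepsilon^{-1}e_1e_2^\top.$$

The predicted first row is $f+\cos^K(\pi/K)g$. Hence $\mathcal E\ge1+\cos^K(\pi/K)$, while $\ell\le1+\pi\varepsilon$. Let $K\to\infty$ and $\varepsilon\to0$. Rescaling places the example in any $\mathcal X_R$. □

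**Proof of Theorem 2.** All blocks in this proof are $\eta$-slow. We assume that (a) fails, construct a norm at each feature matrix, and show that these norms determine $F$.

By (F1), $F$ is odd in each argument, so $F(0,\Delta)=F(X,0)=0$. Flipping the sign of a zero row of $\Delta$ shows that the same row of $F(X,\Delta)$ is zero. Permuting rows then gives

$$F(X,e_jr^\top)=e_j\,b(X,r)^\top$$

for a vector $b(X,r)$ that does not depend on $j$. Applying a signed permutation $P$ to a whole block conjugates its product by $P$.

By (F2), any $X\in\mathcal X_R$ can be joined to $0$, in either direction, by a straight block of $J=\lceil R/\eta_0\rceil$ equal steps. Its product $T$ satisfies $\|T\|_{\rm op},\|T^{-1}\|_{\rm op}\le2^J$.

Let $\mathcal S$ be the set of products over closed blocks based at $0$. It is a semigroup and is invariant under conjugation by signed permutations.

*Step 1: Every element of $\mathcal S$ has spectral radius at most one.* Suppose that $M\in\mathcal S$ comes from a block of $p$ layers and that $v^\top M=\rho v^\top$, where $0\ne v\in\mathbb C^D$ and $|\rho|>1$. Given $X_0\neq0$, let $T$ and $T'$ be the straight products from $X_0$ to $0$ and back.

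The signed permutations of $v$ span $\mathbb C^D$. After conjugating $M$, we may therefore assume that $v^\top TX_0\ne0$. Travel from $X_0$ to $0$, repeat the loop $\nu=\lfloor(k-2J)/p\rfloor$ times, return to $X_0$, and pad with zero increments to reach $k$ layers. The product is $T'M^\nu T$, so $\mathcal E\ge c|\rho|^\nu-R$ for some $c>0$. This gives (a) for any $1<\gamma<|\rho|^{1/p}$, a contradiction.

*Step 2: $\mathcal S$ is bounded.* Let $\mathcal A$ be its linear span. We first show that $\mathcal A$ is closed under transposition. Take $M\in\mathcal A$ and $S=\operatorname{diag}(s_1,\dots,s_D)$ with independent uniform signs. The average of $SMS$ is the diagonal part of $M$. For $i\ne j$, the average of $s_is_jSMS$ is

$$M_{ij}e_ie_j^\top+M_{ji}e_je_i^\top.$$

Conjugating this matrix by the swap of $i$ and $j$ transposes it. Summing the resulting pieces gives $M^\top\in\mathcal A$.

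It follows that the form $\operatorname{tr}(MM')$ is nondegenerate on $\mathcal A$. Choose a basis $M_1,\dots,M_q$ of $\mathcal A$ from $\mathcal S$. Then $\max_i|\operatorname{tr}(MM_i)|$ is a norm on $\mathcal A$. By Step 1, this norm is at most $D$ on $\mathcal S$.

*Step 3: A Lipschitz family of norms.* Define

$$N(X,v)=\sup\{|M^\top v|:\ M\text{ is the product over a block from }0\text{ to }X\}.$$

The straight block gives $N(X,v)\ge2^{-J}|v|$. Appending a straight return to $0$ and using Step 2 gives $N(X,v)\le K|v|$, with $K$ independent of $X$. Thus $N(X,\cdot)$ is a norm, and $N(PX,Pv)=N(X,v)$ for signed permutations $P$. Appending one layer gives

$$N(X+\Delta,v)\ge N\big(X,\ v+F(X,\Delta)^\top v\big) \tag{8}$$

whenever $X,X+\Delta\in\mathcal X_R$ and $\Delta\in\mathcal X_\eta$.

Add (8) for $\Delta$ and $-\Delta$. Since $F$ is odd in $\Delta$, the triangle inequality yields

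$$N(X+\Delta,v)+N(X-\Delta,v)\ge2N(X,v).$$

So $N(\cdot,v)$ is bounded and midpoint-convex on small balls. By Appendix A, it is locally Lipschitz with constant $O(|v|)$. In particular, $N$ is locally Lipschitz jointly in $(X,v)$.

*Step 4: A transport equation.* By Rademacher's and Fubini's theorems, for almost every $X$ the function $N$ is differentiable at $(X,v)$ for almost every $v$. Fix such an $X$. At such a $v$, apply (8) with $\Delta=\pm te_jr^\top$ and use convexity in $v$. As $t\downarrow0$,

$$\pm t\,\partial_{e_jr^\top}N+o(t)\ \ge\ \pm v_j\langle\nabla_vN,\ b(X,tr)\rangle,$$

where $\partial_\Delta$ is the derivative in $X$ along $\Delta$. The two signs together imply

$$v_j\langle\nabla_vN,\ b(X,tr)/t\rangle\longrightarrow\partial_{e_jr^\top}N .$$

The gradients $\nabla_vN(X,v)$ at these points with $v_1\neq0$ span $\mathbb R^D$. Otherwise the norm $N(X,\cdot)$ would have zero derivative almost everywhere in some direction, and would be constant in that direction. Hence $b(X,tr)/t$ converges.

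Let the columns of $G_X\in\mathbb R^{D\times n}$ be these limits for the coordinate vectors $r$. Linearity of the derivative gives, for almost every $v$ and all $\Delta$,

$$\partial_\Delta N(X,v)=\langle\nabla_vN(X,v),\ G_X\Delta^\top v\rangle. \tag{9}$$

*Step 5: The coefficient $G_X$ is that of ridge regression.* Define

$$\mu(X)=\int e^{-N(X,v)}dv,\qquad\Gamma(X)=\int vv^\top e^{-N(X,v)}dv,\qquad H=\mu\,\Gamma^{-1}.$$

The bounds of Step 3 make $H$ positive definite and locally Lipschitz. They also justify differentiation under the integrals at the points $X$ of Step 4. Put $L=G_X\Delta^\top$. Equation (9) and integration by parts give

$$\partial_\Delta\mu=-(\operatorname{tr}L)\mu,\qquad\partial_\Delta\Gamma=-(\operatorname{tr}L)\Gamma-L\Gamma-\Gamma L^\top.$$

Therefore $\partial_\Delta H=HL+L^\top H$.

Since $H(PX)=PH(X)P^\top$, the function $H$ is even and $H(0)$ is scalar. Rescale $H$ by a constant so that $H(0)=I$, and set $U=HG_X$. Writing $\partial_{l\alpha}=\partial/\partial X_{l\alpha}$, we have

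$$\partial_{l\alpha}H_{ij}=U_{i\alpha}\delta_{jl}+\delta_{il}U_{j\alpha} \tag{10}$$

almost everywhere. In particular $U_{i\alpha}=\frac12\partial_{i\alpha}H_{ii}$ is measurable and locally essentially bounded, and (10) holds in distributions.

By (10), $H_{ii}$ has zero derivative in every row other than row $i$. The same is then true of $U_{i\alpha}$. For $i\ne j$, equality of mixed distributional derivatives gives

$$\partial_{i\beta}U_{i\alpha}=\partial_{i\beta}\partial_{j\alpha}H_{ij}=\partial_{j\alpha}U_{j\beta}. \tag{11}$$

The left side has zero derivative outside row $i$. The right side has zero derivative in row $i$. Since $\mathcal X_R$ is connected, both sides are constant. This is where $D\ge2$ is essential.

The constant matrix $(\partial_{i\beta}U_{i\alpha})_{\alpha,\beta}$ is symmetric, being half a Hessian. By (11), it is the same for every $i$. Call it $W$. Then $U=XW+U_0$ for a constant matrix $U_0$, and

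$$H=I+XWX^\top+U_0X^\top+XU_0^\top.$$

Evenness forces $U_0=0$. Thus $H=I+XWX^\top$, and $G_X=H(X)^{-1}XW$ almost everywhere. From now on, $G_X$ denotes this smooth function.

*Step 6: Identifying the norms.* Suppose first that $W=0$. By (9), $N$ does not depend on $X$. For $X\in\mathcal X_{R-\eta}$ and $\Delta\in\mathcal X_\eta$, inequality (8) gives $N(v\pm F^\top v)\le N(v)$. Hence $F^\top v=0$ at every extreme point of the unit ball. These points span $\mathbb R^D$, so $F=0$ and (b) holds.

Now suppose that $W\ne0$. By (9), the smooth vector fields

$$V_\Delta(X,v)=(\Delta,\ -G_X\Delta^\top v)$$

annihilate $N$ in distributions. So do their commutators. The commutator $[V_\Delta,V_{\Delta'}]$ has zero $X$-component. At $X=0$ we have $G_X=0$ and $\partial_\Delta G_X=\Delta W$, so its $v$-component there is

$$(\Delta'W\Delta^\top-\Delta W\Delta'^\top)v.$$

Choose $r$ with $r^\top Wr\neq0$, and take $\Delta=e_ir^\top$ and $\Delta'=e_jr^\top$. The resulting flow rotates the $(i,j)$ coordinate plane. By Appendix A, $N(0,\cdot)$ is invariant under all these rotations. Hence $N(0,v)=\kappa|v|$ for some $\kappa>0$.

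The function $v^\top H(X)v$ is also annihilated by every $V_\Delta$, because $HG_X=XW$. Starting from any $(X_*,v)$, the integral curve of $V_{-X_*}$ reaches $X=0$ at time one, since its equation for $v$ is linear. It follows that

$$N(X,v)^2=\kappa^2\,v^\top H(X)v\quad\text{everywhere}.$$

Now (8) is exactly (4). At $X=0$ it says $\Delta W\Delta^\top\succeq0$ for all small $\Delta$, so $W\succeq0$.

*Step 7: Identifying the method.* Fix $X\in\mathcal X_{R-\eta}$ and $\Delta\in\mathcal X_\eta$. Put

$$Z=(F(X,\Delta)-F_W(X,\Delta))\,H(X).$$

For a signed permutation $Q$, apply (4) to the increment $Q\Delta$ and test it on the vector $Qu$. Expanding with (F1), and dropping the nonnegative term $u^\top FHF^\top u$, gives

$$2\,u^\top ZQu\le u^\top\Delta W\Delta^\top u\qquad\text{for all }u. \tag{12}$$

Take $u=e_i$ and $Qe_i=\pm e_j$. Then $|Z_{ij}|\le\frac12(\Delta W\Delta^\top)_{ii}$. Summing squares and using $H\succeq I$ proves (3).

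If row $l$ of $\Delta$ is zero, then so is row $l$ of $Z$. For $i\ne l$, take $u=e_l+te_i$ and $Qe_l=e_j$ in (12). This gives $2tZ_{ij}\le O(t^2)$ for both signs of $t$, so $Z=0$.

Finally, if $F$ is separable, each of its rows is unchanged when the other rows of $\Delta$ are set to zero. The same holds for $F_W$, so $F=F_W$. □

**Proof of Corollary 1.** Each method commutes with relabeling coordinates and changing their signs, so (F1) holds. For methods 1 and 4, (F2) follows from $\|n^{-1}\Delta X^\top\|_{\rm op}\le\eta_0R$. The lasso returns zero when $\eta_0R\le\lambda$. Adam is uniformly continuous on bounded data and returns zero for $\Delta=0$.

Suppose that (b) holds. Take $X=xe_1\mathbf 1^\top$ and $\Delta=ye_1\mathbf 1^\top$, with $|x|<R-\eta$ and $|y|<\eta$. Since $\Delta$ has a zero row,

$$F(X,\Delta)_{11}=\frac{wxy}{1+wx^2},\qquad w=\mathbf 1^\top W\mathbf 1\ge0. \tag{13}$$

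1. A filter gives $xy\,g(x^2)$, so (13) forces the stated form of $g$. For gradient descent, $g$ is a nonzero polynomial. For gradient flow, it is the nonzero entire function $(1-e^{-ts})/s$. For principal component regression, it is discontinuous. None has that form.

2. As $y\to0$, all Adam iterates are $O(|y|)$ and all denominators are $\epsilon+O(|y|)$. Induction on the steps gives $F_{11}/y\to x\,p(x^2)$, where $p$ is a polynomial with $p(0)>0$. This contradicts (13).

3. The lasso coefficient vanishes exactly when $|xy|\le\lambda$. For $x$ near $R-\eta$, it is therefore not linear in $y$.

4. On the data $(e_1a^\top,e_1r^\top)$, alternative (b) gives
$$\frac{a^\top r}{|a|^2+n\lambda(X,\Delta)}=\frac{a^\top Wr}{1+a^\top Wa}.$$
Thus $a^\top r=0$ implies $a^\top Wr=0$, so $W=w'I$ for a scalar $w'$. Then $\lambda(X,\Delta)=1/(nw')$ whenever $a^\top r\ne0$, contrary to the hypothesis. □

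**Proof of Corollary 2.** Apply Corollary 1 in dimension $m$, with $n/2$ samples and $R=m^{-1/2}$, to obtain a block $S_0,\dots,S_k$. The frequencies are linearly independent, so we can prescribe all phases of each representation. Give the two halves of the sample the phases $\pm\arcsin(\sqrt m\,S_i)$, computed entrywise. With the cosine rows listed first, the feature matrices have the form

$$X_i=\begin{pmatrix}K_i&K_i\\S_i&-S_i\end{pmatrix}.$$

Both $X_{i-1}X_{i-1}^\top/n$ and $\Delta_iX_{i-1}^\top/n$ are block diagonal. Their sine blocks are the corresponding empirical moments of $(S_{i-1},S_i-S_{i-1})$.

A spectral filter preserves this structure. Adam's off-diagonal blocks have zero gradient at every step. The lasso objective separates into four blocks, and the off-diagonal blocks are minimized at zero. In each case $A_i$ is block diagonal, and its sine block is the operator fitted to $S_{i-1},S_i$. The sine rows therefore carry the exponential error. The claim about phase changes follows from uniform continuity of $\arcsin$. □

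**Proof of Corollary 3.** Gradient flow stopped at time $t$ satisfies

$$F^{(t)}(X,\Delta)=F^{(1)}(\sqrt tX,\sqrt t\Delta).$$

Apply Corollary 1 to $F^{(1)}$ with $R=1$, $\eta=\frac12$, a fixed nonzero $X_0$, and $k=\lfloor2\ell_0\sqrt t\rfloor$. Scale the resulting block by $t^{-1/2}$. Its length is at most $\ell_0$, and its error under $F^{(t)}$ is at least $t^{-1/2}\gamma^k$. For large $t$, this gives the claim with $c=\log\gamma$. The two upper bounds are (1) for a closed block, with $\lambda=1/t$ and $\lambda=0$. □

**Proof of Theorem 3.** Use the four representations $\pm a,\pm b$, where $0<a<b<\pi/2$. Their feature matrix has rank two.

*The fit for a small step.* If the representations do not move, $I$ is the unique minimizer of (5). The Hessian there is positive definite, because the first term is strictly convex and the second is also minimized at $I$.

If $(a,b)$ moves by $O(\delta)$, the loss at $I$ is $O(\delta^2)$. Every matrix with no larger loss is then within $O(\delta)$ of $I$. By the implicit function theorem, the global minimizer is unique and smooth in the data for small steps, uniformly on compact sets of $(a,b)$. Uniqueness and the symmetry $h\mapsto-h$ make it diagonal.

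Let the representations move by $\delta u$, and write

$$A=I+\delta\operatorname{diag}(\xi_1,\xi_2)+O(\delta^2).$$

Put $s=\sin h$, $c=\cos h$ and $\kappa=1+w/2$, and let $\mathbb E$ average over the four samples. Split the residual into its radial and tangential parts. The coefficient of $\delta^2$ in (5) is

$$\mathbb E\Big[(\xi_1c^2+\xi_2s^2)^2+\kappa\big((\xi_2-\xi_1)sc-u\big)^2\Big],$$

and $(\xi_1,\xi_2)$ minimizes this quadratic.

Set $p=\mathbb Es^2$, $q=\mathbb Es^4$ and $\dot p=2\mathbb E[scu]$. With $\tau=\xi_2-\xi_1$, the optimality conditions are

$$\xi_1=-\tau p,\qquad\tau\big(q-p^2+\kappa(p-q)\big)=\kappa\dot p/2.$$

Thus $\xi_2=f(p,q)\dot p$, where

$$f(p,q)=\frac{\kappa(1-p)}{2\big(q-p^2+\kappa(p-q)\big)}.$$

The denominator is positive. Since $\kappa>1$, we have $\partial f/\partial q>0$.

*A loop with net gain.* Since $a\ne b$, the map $(a,b)\mapsto(p,q)$ is a local diffeomorphism. Choose a small rectangle $[p_1,p_2]\times[q_1,q_2]$ in such a chart. Traverse its boundary so that $p$ increases along $q=q_2$ and decreases along $q=q_1$. Divide each side into $K$ equal steps. The logarithm of the product of the $(2,2)$ entries of the fitted operators is

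$$\int_{p_1}^{p_2}\big(f(p,q_2)-f(p,q_1)\big)\,dp+O(1/K).$$

The integral is positive. For large $K$, the loop is therefore $\eta$-slow and multiplies the nonzero sine row of the prediction by a fixed factor greater than one. Repeating the loop and padding with zero increments proves the theorem. □
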